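# How Many Variables Must a Partition Fix? A Sharp Bound from the Morse Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioned optimization framework of Audet, Bouchet and Bourdin fixes $k$ combinations of the variables so that the remaining subproblems become easy. It takes the partition as given. We ask whether a good partition always exists, and how small $k$ can be. For a Morse objective on a Euclidean or Hilbert space, the answer is governed by the largest index $m$ of a critical point. First, $2m$ nonlinear combinations always suffice: after a smooth change of variables, the objective is a function of $2m$ variables plus the squared norm of all the others. Second, we determine the exact range of the least $k$ for which every subproblem has contractible sublevel sets. In finite dimension it lies between $m$ and $2m$, and every intermediate value occurs. For $m\ge2$, the need for $2m$ combinations persists under all uniformly small lower semicontinuous perturbations of our examples.

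## 1 Introduction

We study the problem
$$\underset{y\in\mathbb Y}{\text{minimize}}\quad\varphi(y),\tag{$\mathbf P_{\rm ini}$}$$
where $\mathbb Y$ is a separable real Hilbert space of finite or infinite dimension. In the *partitioned optimization framework* (POf) of [2], a continuous *index function* $\chi:\mathbb Y\to\mathbb X=\mathbb R^k$ cuts $\mathbb Y$ into the sets $\mathbb Y(x)=\chi^{-1}(x)$. An *oracle* returns a global minimizer $\gamma(x)$ of $\varphi$ on $\mathbb Y(x)$. What remains is to minimize $\Phi=\varphi\circ\gamma$, a function of $k$ variables. We look for the least $k$ that makes all the subproblems easy.

### 1.1 Illustrative example with a bent double well

On $\mathbb Y=\mathbb R\times\mathbb R^{n-1}$, let
$$\varphi(s,z)=(\chi(s,z)^2-1)^2+\tfrac14\|z\|^2,\qquad \chi(s,z)=s+\|z\|^2 .$$
This function has two minimizers and one saddle point, of index $1$. Fixing the single number $\chi$ leaves a convex quadratic in $z$.

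Linear combinations do not help here. On every line through $(-1,0)$, the function $\chi$ takes the value $1$ at a point where $\|z\|^2\le2$, hence where $\varphi\le\frac12$. But $\chi$ never vanishes on $\{\varphi\le\frac12\}$. So the restriction of $\varphi$ to any affine subspace of positive dimension through $(-1,0)$ has a disconnected sublevel set. An affine index function must fix all $n$ variables to avoid this.

### 1.2 Motivation for the question

The practical value of the POf depends on $\dim\mathbb X$, since $\Phi$ is handed to a derivative-free solver. Its theory needs a global oracle, whereas one usually has a local solver. A useful partition therefore has few indices and no spurious stationary points in its subproblems.

The choice of the partition is left outside the scope of [2], where learning it is proposed as future work. Before searching for a partition, one would like to know in which dimension it can be found. A saddle point with $m$ descent directions suggests that $m$ combinations must be fixed, and near that point $m$ are enough. The question is the cost of joining these local choices into one partition of $\mathbb Y$.

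### 1.3 Contribution and outline

Our contribution is twofold. Theorem 1 shows that $2m$ combinations suffice, whatever the dimension of $\mathbb Y$, the number of critical points, or the curvature of $\varphi$ away from them. Theorem 2 shows that the optimal number takes exactly the values $m,m+1,\dots,2m$. Both results concern existence, and neither provides an algorithm for finding the partition.

Section 2 reviews earlier work. Section 3 states and proves the theorems. Section 4 applies them to the method of [2], and Section 5 discusses their scope.

## 2 Review of related literature

Eliminating variables by partial minimization is classical when $\varphi$ is strongly convex along a fixed subspace. This is the global Lyapunov–Schmidt reduction [1, 5], and Section 1.1 shows that it may remove no variable at all. Nonlinear reduction schemes are studied in [13, 14]. We are not aware of a bound in that literature on the number of retained variables that depends only on the Morse indices.

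The closest global normal forms concern functions whose critical points are all global minimizers. A single minimizer is treated in [8]. Boumal, Criscitiello and Rebjock [4] prove that a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^n$ is a constant plus the squared norm of a submersion, and Sontag [17] weakens the gradient inequality. The case $m=0$ of Theorem 1 is the global Morse lemma found in [4]. Theorem 1 also allows saddle points and non-global minimizers. Like these works, we extend a local normal form along a flow.

The number $2m$ is familiar from the thickening theory of Mazur and Wall [9, 19]. There, a high-dimensional manifold built from handles of index at most $m$ is the product of a $2m$-manifold and a disc. Proposition 2 uses the same dimension counts. The additional work is to split the given function exactly, and to allow infinite dimension.

Our lower bound builds on Bestvina, Kapovich and Kleiner [3], who show that a product of $m$ figure-eight graphs is not homotopy equivalent to a $(2m-1)$-manifold. That product has nonzero $m$-th homology, so it cannot occur as a sublevel set when all indices are at most $m$. Such products give only the bound $2m-2$. To reach $2m$, we use an odd degree whose sign is reversed by a group element. This is a form of the coarse Wu invariant that Schreve [15] applies to products of groups. Lemma 2 adapts it to arbitrary continuous maps with contractible fibres.

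## 3 Formal setting and theoretical results

Section 3.1 states the existence theorem and Section 3.2 its sharpness. The proofs are in Section 3.3.

**Notation.** Smooth means $C^\infty$, and $\simeq$ denotes homotopy or homotopy equivalence. For $A\subseteq\mathbb Y$, we write $A_{\le c}=A\cap\{\varphi\le c\}$, and similarly $A_{<c}$. The Grassmannian of $k$-planes in a Hilbert space $\mathbb H$ is $\mathrm{Gr}_k(\mathbb H)$. The *Morse index* of a critical point is the dimension of the negative spectral subspace of its Hessian.

### 3.1 Existence of a low-dimensional partition

**Assumption 1.** The function $\varphi:\mathbb Y\to\mathbb R$ is smooth and bounded below, with bounded sublevel sets. It has finitely many critical points, each with invertible Hessian and finite Morse index. Every sequence along which $\varphi$ is bounded and $\nabla\varphi\to0$ has a convergent subsequence.

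The last requirement is the Palais–Smale condition, which follows from the others in finite dimension. We denote by $m=m(\varphi)$ the largest Morse index.

**Theorem 1.** *Under Assumption 1, let $k$ be an integer with $2m\le k\le\dim\mathbb Y$. There exist a smooth $k$-manifold $V$, a smooth function $\Phi:V\to\mathbb R$ with compact sublevel sets, a Hilbert space $\mathbb H$, and a diffeomorphism $\Theta:V\times\mathbb H\to\mathbb Y$ such that*
$$\varphi(\Theta(x,z))=\Phi(x)+\|z\|^2.\tag{1}$$
*If $(m,k)\ne(2,4)$, one may take $V=\mathbb R^k$. If $(m,k)=(2,4)$, one may take $V$ homeomorphic to an open subset of $\mathbb R^4$.*

In all cases we obtain a continuous index function into $\mathbb R^k$, with partition sets $\Theta(\{x\}\times\mathbb H)$ and oracle $\gamma(x)=\Theta(x,0)$. Each subproblem has exactly one stationary point, which is a nondegenerate global minimizer. The oracle maps the critical points of $\Phi$ bijectively to those of $\varphi$, and preserves their values and indices.

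### 3.2 The partition dimension and its exact range

For lower bounds, we ask much less of a partition than (1).

**Definition 1.** Let $\psi:\mathbb R^n\to\mathbb R$. A continuous map $\chi:\mathbb R^n\to\mathbb R^k$ is *unimodal for $\psi$* if every nonempty set $\{y:\chi(y)=x,\ \psi(y)\le c\}$ is contractible. The *partition dimension* $\operatorname{pd}(\psi)$ is the least $k$ for which such a map exists.

**Theorem 2.** *The following statements hold.*

*a) If $\varphi:\mathbb R^n\to\mathbb R$ satisfies Assumption 1, then $m(\varphi)\le\operatorname{pd}(\varphi)\le2m(\varphi)$.*

*b) For all integers $0\le m\le d\le2m$ and $n>d$, some $\varphi:\mathbb R^n\to\mathbb R$ satisfies Assumption 1 with $m(\varphi)=m$ and $\operatorname{pd}(\varphi)=d$.*

*c) If $d\ge3$, this $\varphi$ may be chosen so that $\operatorname{pd}(\psi)\ge d$ for every lower semicontinuous $\psi$ with $|\psi-\varphi|\le1$.*

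**Remark 1.** Definition 1 covers every continuous partition whose subproblems become convex or quasiconvex in some continuous coordinates. These coordinates may depend on $x$ arbitrarily, and the oracle may be discontinuous. Some condition on the shape of the partition sets is unavoidable. Indeed, $\chi=\varphi$ makes every feasible point of every subproblem optimal, and merely moves the difficulty into the constraint.

### 3.3 Proofs of Theorems 1 and 2

Section 3.3.1 collects the tools. Sections 3.3.2 to 3.3.4 prove Theorem 1 by constructing the locus of the oracle first and deriving the partition from it. Sections 3.3.5 and 3.3.6 prove Theorem 2.

#### 3.3.1 Topological tools

We use standard Morse theory [10, 11], Brouwer degree [6], and the following facts.

* **(T1)** Let $S$ be a closed manifold whose components have dimension at most $s$. A map from $S$ to a manifold of dimension at least $2s+1$ is homotopic to an embedding. Homotopic embeddings of $S$ in a manifold of dimension at least $2s+2$ are isotopic [20], hence ambient isotopic.
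* **(T2)** A contractible open smooth manifold of dimension at least $5$ is diffeomorphic to Euclidean space if it is simply connected at infinity. This applies when it is the product of a contractible open manifold with $\mathbb R$ [18].
* **(T3)** The interior of a compact contractible smooth $k$-manifold, $k\ge3$, is homeomorphic to an open subset of $\mathbb R^k$. Indeed, its double is a simply connected homology sphere, hence a topological sphere [7, 12, 16].

**Lemma 1.** *a) The isotopy statement in (T1) also holds in a regular level set $L$ of $\varphi$ when $\dim\mathbb Y=\infty$.*

*b) Let $i\le k-i\le\dim\mathbb H$. A map from an $i$-disc to $\mathrm{Gr}_k(\mathbb R^i\oplus\mathbb H)$ whose boundary values contain $\mathbb R^i$ is homotopic, relative to the boundary, to a map all of whose values contain $\mathbb R^i$.*

*Proof.* In infinite dimension, let $\pi_j$ be the orthogonal projections onto increasing finite-dimensional subspaces $F_j$ with dense union. They converge to the identity uniformly on compact sets.

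a) Let $g$ be a smooth homotopy in $L$ between the embeddings. For large $j$, the implicit function theorem gives a small scalar function $s_j$ such that $g_j=\pi_jg+s_j\pi_j\nabla\varphi(g)$ takes values in $L$, and $g_j\to g$ in $C^1$. Near the image of $g_j$, the set $L\cap F_j$ is a hypersurface of $F_j$, to which (T1) applies. Since $C^1$-close embeddings are isotopic, so are the given ones. The velocity of the isotopy extends by a partition of unity to a bounded time-dependent field on $L$. Its flow is an ambient isotopy.

b) In finite dimension, the Schubert cells correspond to Young diagrams with at most $k$ rows, and the dimension of a cell is its number of boxes. The planes containing $\mathbb R^i$ form the subcomplex of diagrams with at most $k-i$ rows. Every other cell has dimension at least $k-i+1>i$, so cellular approximation applies. In infinite dimension, first deform the planes along the segment from the identity to $\mathrm{id}\oplus\pi_j$, with $j$ large. This is a homotopy of maps of pairs, which reduces the claim to finite dimension. ∎

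Call a smooth vector field $\zeta$ on $\mathbb Y_{<b}$ an *ascent field* if, on each $\mathbb Y_{\le c}$ with $c<b$:

* $\zeta$ is bounded and $d\varphi(\zeta)\ge0$;
* every sequence along which $d\varphi(\zeta)\to0$ accumulates at a critical point.

By Assumption 1, $\nu=\nabla\varphi/\sqrt{1+\|\nabla\varphi\|^2}$ is an ascent field. A forward or backward trajectory of an ascent field that stays in such a set $\mathbb Y_{\le c}$ exists for all time and accumulates at a critical point. In particular, over an interval free of critical values, the trajectories identify all level sets with each other.

#### 3.3.2 From a valley to a partition

**Definition 2.** Let $b\le+\infty$. A *valley below $b$* is a finite-dimensional submanifold $V\subseteq\mathbb Y_{<b}$ without boundary such that:

* $V_{\le c}$ is compact for every $c<b$;
* the critical points of $\Phi=\varphi|_V$ are exactly those of $\varphi$ in $\mathbb Y_{<b}$;
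* each of them is nondegenerate for $\Phi$, with the same index as for $\varphi$.

**Proposition 1.** *Let $V$ be a valley below $b$ whose normal bundle is trivial with fibre $\mathbb H$. Put $q(x,z)=\Phi(x)+\|z\|^2$. There is a diffeomorphism $\Theta:\{q<b\}\to\mathbb Y_{<b}$ with $\Theta(x,0)=x$ and $\varphi\circ\Theta=q$.*

*Proof.* **Normal form near $V$.** Let $F_0(x):\mathbb H\to(T_xV)^\perp$ be a smooth trivialization. The functional $d\varphi(x)F_0(x)$ vanishes at the critical points of $\Phi$. Near such a point the partial derivatives of $\Phi$ are coordinates on $V$, so Hadamard's lemma gives
$$d\varphi(x)F_0(x)=d\Phi(x)A(x)$$
for some smooth $A(x):\mathbb H\to T_xV$. Such an $A$ also exists where $d\Phi\neq0$, hence globally by a partition of unity. The framing $F=F_0-A$ is transverse to $V$ and satisfies $d\varphi(x)F(x)=0$ on $V$.

Differentiating this identity at a critical point $p$ shows that $\nabla^2\varphi(p)$ is block diagonal on $T_pV\oplus F(p)\mathbb H$. The first block carries the whole Morse index, so the second is coercive. We can therefore choose a smooth $\mu\ge0$ on $V$ such that
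$$F^*\nabla^2\varphi\,F+2\mu\|\nabla\varphi\|^2I\tag{2}$$
is coercive at every point of $V$. Set
$$\theta_0(x,z)=x+F(x)z+\mu(x)\|z\|^2\nabla\varphi(x).$$
Taylor's formula gives $\varphi(\theta_0(x,z))=\Phi(x)+\langle Q(x,z)z,z\rangle$, where $Q$ is smooth and self-adjoint and $2Q(x,0)$ is the operator (2).

Both $\theta_0$ and $(x,z)\mapsto(x,Q(x,z)^{1/2}z)$ fix $V$ and have invertible differentials along it. So they are diffeomorphisms between neighbourhoods of $V$. Composing the first with the inverse of the second gives an open embedding $\theta:N\to\mathbb Y_{<b}$ of a neighbourhood of $V\times\{0\}$, with $\varphi\circ\theta=q$.

**Extension.** The field $\xi(x,z)=(\nabla\Phi(x),z)$ has the properties of an ascent field for $q$. Shrink $N$ so that $\|d\theta\,\xi\|<\|\nabla\Phi\|+1$ on it. Let $\beta:\mathbb Y_{<b}\to[0,1]$ be smooth, supported in $\theta(N)$, and equal to $1$ near $V$. Then
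$$\eta=\beta\,\theta_*\xi+(1-\beta)\nu$$
is an ascent field for $\varphi$, because at each point one of the two weights is at least $\frac12$.

Since the sets $V_{\le c}$ are compact, there is a positive, continuous, nonincreasing function $\rho$ such that the tube $U=\{\|z\|<\rho(\Phi(x))\}$ lies in $N$ and $\beta=1$ on $\theta(U)$. The tube is invariant under the backward flow of $\xi$, and $\theta$ conjugates this flow to that of $\eta$. Both flows have the following two properties.

1. Every backward trajectory enters the tube, since it accumulates at a critical point.
2. Every forward trajectory starting outside $V$ reaches all higher levels below $b$. Otherwise it would accumulate at a critical point and lie in the tube at times $t_j\to\infty$. Its starting point would then lie in the tube with $\|z\|\le e^{-t_j}\sup_V\rho\circ\Phi$ for all $j$, hence in $V$.

Given $w\in\{q<b\}$ outside $V\times\{0\}$, descend along $\xi$ into $U$, apply $\theta$, and ascend along $\eta$ to the level $q(w)$. Call the result $\Theta(w)$. It does not depend on the stopping point in $U$, it is smooth by the implicit function theorem, and it agrees with $\theta$ on $U$. Thus $\Theta$ extends smoothly over $V\times\{0\}$. Exchanging the two flows gives its smooth inverse. ∎

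#### 3.3.3 Construction of a valley

Call a $k$-dimensional valley *untwisted* if its Gauss map $x\mapsto T_xV\in\mathrm{Gr}_k(\mathbb Y)$ is null-homotopic. Its normal bundle is then trivial.

**Proposition 2.** *If $m\ge1$ and $2m\le k<\dim\mathbb Y$, there is an untwisted $k$-dimensional valley below $+\infty$.*

*Proof.* We start with the empty valley below a number less than $\inf\varphi$, and cross the critical values in order. Let $V$ be an untwisted valley below $b$, and let $c>b$ be a critical value with none in $[b,c)$.

**Step 0: setup.** At each critical point $p$ of value $c$ and index $i=i(p)$, choose a Morse chart $(u,v)\in\mathbb R^i\times\mathbb H_p$ in which
$$\varphi=c-|u|^2+\|v\|^2.$$
Take $\epsilon>0$ small enough that $a=c-\epsilon>b$ and that $c$ is the only critical value in $[a,c+\epsilon]$. We also require the closed chart balls of radius $5\sqrt\epsilon$ to be disjoint and closed in $\mathbb Y$, with bounded chart differentials. Put
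$$L=\varphi^{-1}(a),\qquad D_p=\{|u|^2\le\epsilon,\ v=0\},\qquad S_p=\partial D_p,\qquad S=\textstyle\bigcup_pS_p\subseteq L.$$
If $i=0$, then $D_p=\{p\}$ and $S_p=\emptyset$. Using a cutoff that depends only on $|u|^2+\|v\|^2$, form an ascent field $\zeta$ equal to $(-u,v)$ within radius $3\sqrt\epsilon$ and to $\nu$ outside radius $4\sqrt\epsilon$.

Choose $a_0<b$ with no critical value in $[a_0,c)$. The field $\zeta$ identifies $\varphi^{-1}([a_0,c))$ with $L\times[a_0,c)$. Over $[a_0,b)$, the function $\varphi|_V$ is a proper submersion, so $V$ is the trace of an isotopy of a closed $(k-1)$-manifold in $L$.

Any isotopy over $[a_0,c)$ that agrees with this one near $a_0$ defines a valley below $c$. That valley deformation retracts onto $V_{\le a_0}$, so it is untwisted. We may therefore assume that $V$ is a valley below $c$, tangent to $\zeta$ above level $b$. While keeping these properties, we may also replace $P=V\cap L$ by any isotopic submanifold of $L$.

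**Step 1: $S$ can be deformed within $L$ into $P$.** Let $W=V_{\le a}$. Proposition 1 identifies
$$L=\{(x,z)\in W\times\mathbb H:\ \|z\|^2=a-\Phi(x)\},\qquad P=\partial W\times\{0\}.$$
Let $\Sigma$ be the set of points of $W$ whose upward gradient trajectory for $\Phi$ never reaches $\partial W$. It is a compact subset of the interior and a finite union of submanifolds of dimension at most $m$.

Since $\dim S+m\le2m-1<k$, transversality gives an isotopy of $W$, supported in its interior, that moves the projection of $S$ off $\Sigma$. It lifts to $L$ by rescaling $z$. Then move each resulting point $(x,z)$ along the gradient trajectory of $x$, according to
$$\Phi(x_t)=(1-t)\Phi(x)+ta,\qquad z_t=\sqrt{1-t}\,z.$$
This homotopy stays in $L$ and ends in $P$.

**Step 2: moving $P$ onto $S$.** We have $\dim P\ge2(m-1)+1$ and $\dim L\ge2(m-1)+2$. By Step 1, (T1) and Lemma 1a, the inclusion of $S$ is ambient isotopic to an embedding in $P$. Applying the inverse isotopy to $P$, we may assume that $S\subseteq P$.

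Near $S_p$, the pair $(u/|u|,v)$ gives coordinates on $L$. Along $S_p$ we have $T_uP=T_uS_p\oplus E(u)$, with $E(u)\in\mathrm{Gr}_{k-i}(\mathbb H_p)$. Extend $E$ to be constant along rays. Near $S_p$, the manifold $P$ is a graph over the bundle $\{v\in E(u)\}$, tangent to it along $S_p$. Cutting off the graph function is an isotopy, after which
$$P=L\cap\{v\in E(u)\}\quad\text{near }S_p.\tag{3}$$
Since $V$ is tangent to $\zeta$, we now have $T_uV=\mathbb R^i\oplus E(u)$ on $S_p$.

**Step 3: extending the planes over the discs.** The Gauss map of $V_{\le a}$ is null-homotopic. By homotopy extension, it extends to a null-homotopic map
$$\Pi:V_{\le a}\cup\textstyle\bigcup_pD_p\to\mathrm{Gr}_k(\mathbb Y).$$
Read $\Pi|_{D_p}$ in the chart. Since $2i\le k$, Lemma 1b lets us assume that $\Pi(u)=\mathbb R^i\oplus E(u)$ on all of $D_p$. We may take this extension $E$ smooth, and constant along rays for $|u|^2\ge\epsilon/4$.

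Parallel transport along rays in the bundles $E$ and $E^\perp$ gives a smooth family of orthogonal operators $R(u)$ with $R(u)E(0)=E(u)$. It is also constant along rays for $|u|^2\ge\epsilon/4$. Replace the coordinate $v$ by $R(u)^{-1}v$, which gives another Morse chart, and rebuild $\zeta$ from the new charts with the same cutoff. The field is unchanged where $|u|^2>\epsilon/4$, hence on $\{\varphi<c-\epsilon/4\}$. In the new chart, (3) says that $P$ agrees near $S_p$ with $L\cap H_p$, where $H_p=\mathbb R^i\times E(0)$.

**Step 4: crossing the critical level.** In the slab $\mathcal A=\varphi^{-1}([a,c+\epsilon])$, let $B_p$ be the set of chart points with $|u|\,\|v\|<\delta$, where $0<\delta\le\epsilon$. It lies within radius $2\sqrt\epsilon$. There the flow of $\zeta$ preserves both $|u|\,\|v\|$ and $H_p$, so $B_p$ is a union of trajectories of the slab. Take $\delta$ small enough that $P$ and $L\cap H_p$ agree on the closure of $B_p$.

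Let $P^\uparrow$ be the union of the trajectories in $\mathcal A$ that start on $P$, and set
$$V'=V_{\le a}\cup P^\uparrow\cup\textstyle\bigcup_p(B_p\cap H_p).$$
Inside $B_p$, this set coincides with $H_p$. Outside the closed sets $B_p\cap\{u=0\}$, every point of $\mathcal A$ descends to $L$, and $V'$ is the preimage of $P$ under this submersion. The junction at level $a$ is smooth because $V$ is tangent to $\zeta$. So $V'_{<c+\epsilon}$ is a $k$-dimensional submanifold.

The set $V'$ is compact. Indeed, the trajectories from the compact set $P\setminus\bigcup_pB_p$ cross the slab in bounded time, and each $B_p\cap H_p$ has compact closure contained in $V'$. Since $\zeta$ is tangent to $V'$ in the slab, the only new critical points are the points $p$. On $H_p$ they are nondegenerate of index $i(p)$.

Finally, $V'$ deformation retracts onto $V_{\le a}\cup\bigcup_pD_p$ [10, §3], where its Gauss map is $\Pi$. Thus $V'_{<c+\epsilon}$ is an untwisted valley below $c+\epsilon$.

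After the last critical value, prolong the valley by an eventually constant isotopy, as in Step 0. ∎

#### 3.3.4 Proof of Theorem 1

If $k=\dim\mathbb Y$, take $V=\mathbb Y$. Otherwise, it suffices to treat $k=2m$ and $(m,k)=(2,5)$, since coordinates of $z$ may be moved into $x$.

For $m\ge1$, take the valley $V$ of Proposition 2. For $m=0$, the critical set is itself a valley of dimension $0$. Proposition 1 gives (1). In particular $V\times\mathbb H$ is diffeomorphic to $\mathbb Y$, so $V$ is contractible.

If $k=0$ or $k=2$, then $V$ is a point or a plane. In the other cases, $V$ is diffeomorphic to the interior of $W=V_{\le a}$, where $a$ exceeds all critical values. For $k=4$, apply (T3). For $k\ge5$, Morse theory for $-\Phi$ builds $W$ from $\partial W$ with cells of dimension at least $k-m\ge3$. So $\partial W$ is connected and simply connected, and $V$ is diffeomorphic to $\mathbb R^k$ by (T2). ∎

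#### 3.3.5 An obstruction to unimodal partitions

We now define the spaces that will serve as sublevel sets. Consider the groups
$$G_3=\langle\alpha_1,\alpha_2\mid\alpha_1^2=\alpha_2^3\rangle\ \subset\ G_4=\langle\alpha_1,\alpha_2,\alpha_3\mid\alpha_1^2=\alpha_2^3,\ \alpha_2^2=\alpha_3^3\rangle .$$
They are amalgams of infinite cyclic groups. Their Bass–Serre trees $T_3\subset T_4$ are locally finite and have no leaves. Let $\alpha_1,\alpha_2,\alpha_3$ act on $\mathbb R$ by translations of lengths $9,6,4$, which respects the relations.

Each vertex stabilizer acts freely and discretely on $\mathbb R$. Hence, for $j=3,4$, the group $G_j$ acts freely, properly and cocompactly on $T_j\times\mathbb R$. The quotient $K_j$ consists of circles joined by cylinders, and is homotopy equivalent to the complex of the presentation above. For $d\ge3$, define
$$K_{d+2}=K_d\times(S^1\vee S^1).$$

**Lemma 2.** *Let $d\ge3$. Let $C$ be a compact metric space with continuous maps $\iota:K_d\to C$ and $r:C\to K_d$ such that $r\iota\simeq\mathrm{id}$. If $\chi:C\to\mathbb R^k$ is continuous and its nonempty fibres are contractible, then $k\ge d$.*

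*Proof.* Write $d=j+2l$ with $j\in\{3,4\}$. The universal cover of $K_d$ is $\widetilde K=T_j\times\mathbb R\times T^l$, where $T$ is the $4$-regular tree. Give it the sum metric, and let $\Lambda$ be its deck group. Let $f:\widetilde K\to\mathbb R^k$ be the $\Lambda$-invariant map induced by $\chi\iota$.

**Step 1: a bounded part of the coincidence set of $f$.** Pull $\widetilde K$ back by $r$ to a principal $\Lambda$-covering $\pi:\widetilde C\to C$. Since $r\iota\simeq\mathrm{id}$, the map $\iota$ has an equivariant lift $\tilde\iota:\widetilde K\to\widetilde C$. Over each fibre of $\chi$ the covering is trivial, and $\Lambda$ permutes its connected sheets simply transitively.

On $\mathcal E=\{(y,y'):f(y)=f(y')\}$, define $\lambda(y,y')\in\Lambda$ as the element that carries the sheet of $\tilde\iota(y')$ to the sheet of $\tilde\iota(y)$. We claim that $\lambda$ is locally constant. A section of $\pi$ over a compact fibre $\chi^{-1}(x)$ extends to a neighbourhood. By compactness of $C$, this gives a section $\sigma$ over $\chi^{-1}(O)$ for some open $O\ni x$. There we can write $\tilde\iota(y)=h(y)\,\sigma(\pi\tilde\iota(y))$ with $h$ locally constant. The fibres are connected, so $\lambda(y,y')=h(y)h(y')^{-1}$, which proves the claim.

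Consequently $\mathcal E_0=\{\lambda=1\}$ is open and closed in $\mathcal E$. It is symmetric and $\Lambda$-invariant, and it contains the diagonal.

The distance between $y$ and $y'$ is bounded on $\mathcal E_0$. To see this, take a compact set $D$ with $\Lambda D=\widetilde K$. If $y,y'\in D$ and $(gy,g'y')\in\mathcal E_0$, then $g^{-1}g'=\lambda(y,y')$. This element lies in a finite set, since $\mathcal E\cap D^2$ is compact.

**Step 2: an odd degree.** Identify $\mathbb R^2$ with $\{u\in\mathbb R^3:u_0+u_1+u_2=0\}$. Consider three rays $\ell_0,\ell_1,\ell_2$ in a tree that meet only at their common origin. Let $\tau(u)$ be the point on the ray indexed by the largest coordinate of $u$, at distance from the origin equal to the gap between the two largest coordinates. The map $\tau$ is continuous, and
$$\operatorname{dist}(\tau(u),\tau(-u))=\max_iu_i-\min_iu_i\ge\|u\|_\infty.\tag{4}$$
Choose such maps $\tau$ into $T_j$ and $\tau'$ into $T$. Put $N=3+2l$. For $t\in[0,18]$ and $w=(u,s,u^1,\dots,u^l)\in\mathbb R^N$, set
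$$J_t(w)=\big(\tau(u),\,s+t,\,\tau'(u^1),\dots,\tau'(u^l)\big),\qquad F_t(w)=f(J_t(w))-f(J_t(-w)).$$

Suppose that $k<d$. Then $k\le N$, and we regard $F_t$ as an odd map from $\mathbb R^N$ to itself. The set
$$Z=\{(t,w):(J_t(w),J_t(-w))\in\mathcal E_0\}$$
is open and closed in the zero set of $F$. It is compact by Step 1 and (4). It is invariant under $w\mapsto-w$ and contains $[0,18]\times\{0\}$.

Let $U$ be a metric neighbourhood of $Z$ in $[0,18]\times\mathbb R^N$ whose closure contains no other zero of $F$, and let $U_t$ be its slices. By homotopy invariance, $\kappa=\deg(F_t,U_t,0)$ does not depend on $t$. Borsuk's theorem [6] states that an odd map on a bounded symmetric open set containing $0$, with no zero on the boundary, has odd degree. So $\kappa$ is odd.

**Step 3: the degree vanishes.** If $j=3$, then $k<N$. So $F_t$ takes values in a proper subspace, and $\kappa=0$, a contradiction.

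If $j=4$, we choose the rays in $T_4$ as follows. Let $g=\alpha_1^2=\alpha_2^3$.

* The element $g$ is central in $G_3$ and lies in its edge group, so it fixes $T_3$ pointwise.
* The element $g^2=\alpha_1^4=\alpha_2^6=\alpha_3^9$ is central in $G_4$ and lies in both edge groups, so it fixes $T_4$ pointwise.
* At the vertex stabilized by $\langle\alpha_2\rangle$, the element $g$ moves the edge $e$ of the second amalgamation, since $g\notin\langle\alpha_2^2\rangle$.

From this vertex, take a ray $\ell_0\subset T_3$, a ray $\ell_1$ that starts with $e$, and $\ell_2=g\ell_1$. Then $g$ fixes $\ell_0$, exchanges $\ell_1$ and $\ell_2$, and translates $\mathbb R$ by $18$.

Let $\varrho$ be the reflection of $\mathbb R^N$ that exchanges $u_1$ and $u_2$. We have $gJ_0=J_{18}\circ\varrho$. Hence $F_0=F_{18}\circ\varrho$, and $\varrho$ maps the slice of $Z$ at $t=0$ onto its slice at $t=18$. By excision, $\kappa=(\det\varrho)\,\kappa=-\kappa$. So $\kappa=0$, again a contradiction. ∎

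The next lemma realizes $K_d$ with handles of low index.

**Lemma 3.** *For every $d\ge3$, there is a compact contractible $d$-dimensional handlebody $W_d$, with handles of index at most $\lceil d/2\rceil$, whose first handles form a submanifold $W_d'\simeq K_d$. One may take $W_3$ to be a ball.*

*Proof.* Let $W_3'$ be the exterior of the trefoil knot, which has $K_3$ as a spine and needs no $3$-handle. Attaching a $2$-handle along a meridian gives a ball.

Build an orientable $W_4'$ from one $0$-handle, three $1$-handles and two $2$-handles, following the presentation of $G_4$. Obtain $W_4$ by attaching one more $2$-handle along $\alpha_1\alpha_3^{-2}$. The relations become $\alpha_2^3=\alpha_3^4$ and $\alpha_2^2=\alpha_3^3$. They force $\alpha_2=\alpha_3$, and then all generators are trivial. So $W_4$ is homotopy equivalent to a simply connected $2$-complex of Euler characteristic $1$, which is contractible.

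Let $\Delta$ be a disc with two holes, built from one $0$-handle and two $1$-handles. Give $W_d\times\Delta$ the product handle decomposition, starting with $W'_{d+2}=W_d'\times\Delta$. The largest index grows by one. Fix $w\in\partial W_d$, and attach two $2$-handles along disjoint circles around the holes of $\{w\}\times\Delta$. The result $W_{d+2}$ is homotopy equivalent to a disc. ∎

#### 3.3.6 Proof of Theorem 2

**Statement a).** The upper bound follows from Theorem 1 if $2m\le n$, and from $\chi=\mathrm{id}$ otherwise.

For the lower bound, let $\chi$ be unimodal with values in $\mathbb R^k$. Let $c$ be the value of a critical point of index $m$, and put $C_\pm=\{\varphi\le c\pm\epsilon\}$ with $\epsilon$ small. By the Vietoris–Begle theorem, a continuous surjection of compact metric spaces with contractible fibres induces isomorphisms in Čech cohomology. Applying it to $C_\pm\to\chi(C_\pm)$ and using the five lemma gives
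$$\check H^m(\chi(C_+),\chi(C_-))\cong H^m(C_+,C_-)\neq0.$$
A compact pair in $\mathbb R^k$ has no Čech cohomology above degree $k$. So $k\ge m$.

**Statements b) and c) for $d\ge3$.** We have $\lceil d/2\rceil\le m\le d$. Add to $W_d$ a cancelling pair of handles of indices $m-1$ and $m$. Its interior $V$ then carries a Morse function $\Phi$ with compact sublevel sets and one critical point per handle, so that the largest index is $m$. We arrange that $[0,2]$ contains no critical value and that $\{\Phi\le0\}\simeq W_d'$.

The product $V\times\mathbb R^{n-d}$ is diffeomorphic to $\mathbb R^n$. This is immediate for $d=3$ and follows from (T2) for $d\ge4$. On it, define $\varphi(x,z)=\Phi(x)+\|z\|^2$. Then Assumption 1 holds and $m(\varphi)=m$. Projecting onto $V$ and using (T3) gives $\operatorname{pd}(\varphi)\le d$.

Let $\psi$ be lower semicontinuous with $|\psi-\varphi|\le1$. The set $C=\{\psi\le1\}$ is compact, and
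$$\{\varphi\le0\}\subseteq C\subseteq\{\varphi\le2\}.$$
The two outer sets are homotopy equivalent to $K_d$, and the inclusion between them is a homotopy equivalence. Lemma 2 therefore gives $\operatorname{pd}(\psi)\ge d$. Taking $\psi=\varphi$ gives $\operatorname{pd}(\varphi)=d$.

**Statement b) for $d\le2$.** If $d=m$, take $\varphi(y)=\sum_{i\le m}(y_i^2-1)^2+\sum_{i>m}y_i^2$, fix the first $m$ coordinates, and use a).

The only remaining case is $(m,d)=(1,2)$. On $\mathbb C\times\mathbb R^{n-2}$, take $\varphi(w,z)=|w^6-w|^2+\|z\|^2$. Its critical points are six nondegenerate minimizers, at $w=0$ and at the fifth roots of unity $\omega$, and five nondegenerate saddles of index $1$, at $w=6^{-1/5}\omega$. The saddles have a common value $c$.

The set $\{\varphi<c\}$ thus has six components, $A_0$ and the $A_\omega$. The segment from $0$ to $\omega$ shows that the closures of $A_0$ and $A_\omega$ meet. Suppose that a real-valued $\chi$ is unimodal. Then the six intervals $\chi(A_0)$ and $\chi(A_\omega)$ are pairwise disjoint, since otherwise some subproblem would have a disconnected sublevel set.

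Three of the intervals $\chi(A_\omega)$ lie on the same side of $\chi(A_0)$, and the farthest of them is at distance zero from $\chi(A_0)$. The other two must then be the same single point, a contradiction. Hence $\operatorname{pd}(\varphi)=2$ by a). ∎

## 4 Application to the derivative-free partitioned method

The convergence theorem of [2] rests on its Assumptions 1 and 2, for which that paper reports no general sufficient rule. They require that:

* $\chi$ is continuous and bounded on bounded sets;
* on the image of $\gamma$, the function $\varphi$ is bounded below and has bounded sublevel sets;
* the set of indices has a locally finite partition into sets $X_i\subseteq\operatorname{cl}(\operatorname{int}X_i)$, with $\gamma$ uniformly continuous on $X_i$ and $\varphi$ continuous on $\gamma(X_i)$.

**Corollary 1.** *Let $\varphi$ satisfy Assumption 1 and be bounded on bounded sets. Then Problem $(\mathbf P_{\rm ini})$ has a partition that meets these three requirements, in which $\chi$ and $\gamma$ are smooth and every subproblem has a single stationary point. One may take $\dim\mathbb X\le2m$ if $m\ne2$, and $\dim\mathbb X\le5$ if $m=2$.*

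*Proof.* Use Theorem 1 with $V=\mathbb R^k$, or $\chi=\mathrm{id}$ if $\dim\mathbb Y$ is below the stated bound. For a bounded set $B$, equation (1) places $\chi(B)$ in the compact set $\{\Phi\le\sup_B\varphi\}$. The second requirement follows from Assumption 1. For the third, take the half-open unit cubes. ∎

## 5 General discussion

### 5.1 Comments on the results

The Morse index determines, up to a factor of two, how many combinations a partition must fix, and this factor cannot be improved. This remains so in infinite dimension. For $d\ge3$, add the squared norm of $\ell^2$ to an example from Theorem 2. In any representation (1) with $V$ embedded in $\mathbb R^k$, the compact set $\{\Phi\le0\}$ is homotopy equivalent to $K_d$. Lemma 2, applied to its embedding, gives $k\ge d$.

For a method that learns a partition, an index space of dimension $2m$ is therefore always large enough in principle, and a smaller one may fail however flexible the model for $\chi$ is. Theorem 1 does not make optimization cheap by itself. Its valley passes through all the critical points, and the proof gives no bound on the derivatives of $\Theta$. The upper bound also needs a smooth unconstrained objective, whereas the lower bound extends to discontinuous ones.

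### 5.2 Perspectives for future work

We do not know whether $V$ can always be $\mathbb R^4$ when $m=2$. This does not affect Theorem 2, but it would remove the exception in Theorem 1 and Corollary 1.

A second question concerns degenerate critical points, for which the natural replacement for $m$ is the largest sum of index and nullity. A third is whether Theorem 1 has a version in which some components of $\chi$ are prescribed. Such a version would apply to the composite greybox problems of [2], where the inputs of the blackbox must be among the fixed combinations.
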